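\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{ass}{Assumption}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}

\title{Counting Graphs of Small Energy and the Limit of\\ Mean-Eigenvalue Thresholding in DCBM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Hou, Yao, Bai, Hu and Zheng estimate the number $K$ of communities in a degree corrected block model (DCBM) by counting the adjacency eigenvalues with $|l_i|>C_n\bar l$, where $\bar l$ is the mean absolute eigenvalue. They state that this is consistent for $\sqrt n\ll C_n\ll n$. We find how large $C_n$ can be, by means of an enumeration theorem. For fixed $0<p<2$ and $n^{p/2}\ll T\ll n^{1+p/2}$, the number of labelled graphs on $n$ nodes with $\sum_i|l_i|^p\le T$ is $2^{(c_p+o(1))Tn^{1-p/2}}$. The constant is explicit, and equals $2^{p-1}$ exactly when $p\le\log_2e$. We also describe the typical such graph. It follows that $\bar l\ge(1-o_P(1))n^{-3/2}H_n$ for every random graph whose information content concentrates at $H_n$ bits, $n\ll H_n\ll n^2$, whatever the dependence between its edges. In a DCBM with such entropy and with $K$th population eigenvalue $\lambda_K$ of order $n$, the estimator therefore fails once $C_n\ge(1+\eps)|\lambda_K|n^{3/2}/H_n$. For every fixed $K$ and $n^{3/2}\ll H_n\ll n^2$, we construct a DCBM that attains this limit, constant included. When the entropy is of order $n^2$, the estimator returns zero with high probability throughout the stated range, and is consistent for $1\ll C_n\ll\sqrt n$ instead.
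\end{abstract}

\noindent\emph{MSC.} Primary 62H30, 05C50; secondary 05C30, 60B20.

\noindent\emph{Keywords.} Number of communities, degree corrected block model, graph energy, Schatten norm, entropy, asymptotic enumeration.

\section{Introduction}

Spectral methods are a standard tool for finding communities in a network, and most of them need the number of communities $K$ as an input. Let $l_1,\dots,l_n$ be the eigenvalues of the adjacency matrix $A$, in decreasing order of absolute value. A natural estimate of $K$ counts the eigenvalues above the noise level. In their study of the $L_\infty$ convergence of eigenvectors, Liu et al.\ \cite{Liu} read the scale from the spectrum itself and propose
\begin{equation}\label{Khat}
\hat K=\#\{i:|l_i|>C_n\bar l\},\qquad \bar l=\frac1n\sum_{i=1}^n|l_i|.
\end{equation}
Their Theorem 4.1 and the conditions that follow it assert that $\hat K$ is consistent in dense block models when $\sqrt n\ll C_n\ll n$. The proof uses $\bar l=O(1)$.

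The sum $n\bar l$ is known as the energy of the graph. For a dense Erd\H os--R\'enyi graph it has order $n^{3/2}$ \cite{Nik,DLL}, so $\bar l=O(1)$ cannot hold in general. On the other hand, a block model whose edge probabilities are all $0$ or $1$ does have $\bar l=O(1)$. The estimator thus leads to an extremal question: how random can a network be if its energy is small? Answering it for all models at once amounts to counting the graphs of energy at most $T$. The range of $C_n$ in \cite{Liu} corresponds, through $T=n^2/C_n$, to $n\ll T\ll n^{3/2}$.

The closest results come from learning theory. Shamir and Shalev-Shwartz \cite{SS} bound the sample complexity of bounded matrices with trace norm $T$ by $O(T\sqrt n)$. Hazan, Kale and Shalev-Shwartz \cite{HKS} give a matching lower bound, and an online bound with an extra logarithm. These results, or the covering numbers of Schatten balls \cite{HPV}, determine the logarithm of the number of graphs up to a logarithmic factor. Balla, Hambardzumyan and Tomon \cite{BHT} show that a Boolean matrix of trace norm $O(n)$ has a constant submatrix of linear size. Cook and Dembo \cite{CD} obtain lower tails of Schatten norms of random graphs for exponents above $2$. B\"ottcher, Porter and Fortunato \cite{BPF} relate energy to detectability in planted partition models. We know of no earlier result that gives the exact order of the exponent in the count, or its constant.

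In this paper we find both, for every $p$-energy $\En_p(A)=\sum_i|l_i|^p$ with fixed $0<p<2$ and for $n^{p/2}\ll T\ll n^{1+p/2}$. For $p=1$ the result reads
\begin{equation}\label{intro}
\#\{\text{graphs on $n$ nodes with energy at most }T\}=2^{(1+o(1))T\sqrt n},\qquad \sqrt n\ll T\ll n^{3/2}.
\end{equation}
Almost all of these graphs owe nearly all their energy to about $T/\sqrt n$ hubs. For general $p$ the constant and the typical graph undergo a transition at $p=\log_2e$. From \eqref{intro} we obtain a lower bound for $\bar l$ in terms of entropy, and hence an upper limit for $C_n$. For entropies between $n^{3/2}$ and $n^2$ the limit is attained by a DCBM that meets the assumptions of \cite{Liu}.

Section 2 describes the models. Section 3 contains the enumeration, the structure theorem and the lower bound for $\bar l$. Section 4 applies them to the determination of $K$, and Section 5 discusses their scope. The proofs are collected in the Appendix.

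\emph{Notations.} $\mathscr A_n$ is the set of symmetric $n\times n$ matrices with entries in $\{0,1\}$ and arbitrary diagonal. A graph is labelled, and is identified with an element of $\mathscr A_n$ with zero diagonal. For a matrix $X$, $\alpha_i(X)$ is the $i$th largest singular value, and $\|X\|$, $\|X\|_F$ are the spectral and Frobenius norms. For symmetric $X$, $|X|=(X^2)^{1/2}$. We write $a_n\ll b_n$ for $a_n/b_n\to0$, $\log$ for the natural logarithm, and $h(q)=-q\log_2q-(1-q)\log_2(1-q)$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

\section{Models}

\subsection{A network with arbitrary dependence}

Let $A$ be a random element of $\mathscr A_n$ with law $\mu_n$. Its information content is $I(A)=-\log_2\mu_n(\{A\})$.

\begin{ass}\label{a1}
There is a sequence $H_n\gg n$ such that $I(A)/H_n\to1$ in probability.
\end{ass}

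Assumption \ref{a1} requires no independence. For example, it holds for the uniform law on any set of $2^{H_n}$ graphs with $H_n\gg n$. Suppose instead that the diagonal is fixed and the edges are independent with probabilities $\pi_{ij}$. Then $I(A)$ has mean $\sum_{i<j}h(\pi_{ij})$, which is the entropy. Its variance is $O(n^2)$, because $x(1-x)\log^2(x/(1-x))$ is bounded on $(0,1)$. So Assumption \ref{a1} holds with $H_n$ equal to the entropy whenever the entropy is $\gg n$.

\subsection{Degree corrected stochastic block model}

Fix $K$. Take labels $g(i)\in\{1,\dots,K\}$, parameters $0<\theta(i)<1$ and a symmetric $P\in[0,1]^{K\times K}$. Put $\Omega(i,j)=\theta(i)\theta(j)P(g(i),g(j))$, and let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $\Omega$ in decreasing order of absolute value. Note that $\lambda_{K+1}=0$.

\begin{ass}\label{a2}
$A$ has unit diagonal, its entries above the diagonal are independent Bernoulli variables with means $\Omega(i,j)$, and $|\lambda_K|\ge cn$.
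\end{ass}

\begin{ass}\label{a3}
Each community has at least $cn$ nodes, the sum of $\theta(i)^2/n$ over each community has a positive limit, and $|\lambda_i-\lambda_j|\ge cn$ for $1\le i<j\le K$.
\end{ass}

Assumption \ref{a3} gathers the regularity conditions of \cite{Liu}. Our lower bounds do not need it, and our example satisfies it. Under Assumption \ref{a2}, Weyl's inequality and the standard bound $\EE\|A-\Omega\|\le C\sqrt n$ for independent bounded centered entries \cite{Lat} give
\begin{equation}\label{weyl}
|l_K|=|\lambda_K|+O_P(\sqrt n),\qquad |l_{K+1}|=O_P(\sqrt n).
\end{equation}

\section{The number of graphs of small energy and the lower bound for $\bar l$}

Throughout, $p\in(0,2)$ is fixed. The constant in the enumeration is
\begin{equation}\label{cp}
c_p=\max_{0<q\le1/2}\frac{h(q)}{2\,(q(1-q))^{p/2}}.
\end{equation}
To see where it comes from, join one node to each other node with probability $q$. Such a hub carries about $nh(q)$ bits. When there are many hubs, each adds two eigenvalues near $\pm\sqrt{nq(1-q)}$.

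\begin{lem}\label{l1}
The maximum in \eqref{cp} is attained at a unique point $q_p$. If $p\le\log_2e$, then $q_p=1/2$ and $c_p=2^{p-1}$. If $p>\log_2e$, then $q_p<1/2$ and $c_p>2^{p-1}$.
\end{lem}

\begin{rmk}
The value $\log_2e$ corresponds to Tops\o e's inequality $h(q)\le(4q(1-q))^{1/\log4}$ \cite{Top}. We include a proof because we need the uniqueness. Below, $\sigma_p=\sqrt{q_p(1-q_p)}$.
\end{rmk}

We build a graph one node at a time and compare the number of choices for each new row with the energy that it adds. Let $w_p(s)=\kappa_ps^{p-1}$, where $\kappa_p$ is chosen so that $\int_0^\infty\log(1+s^{-2})w_p(s)\,ds=1$. Scaling and integration by parts give
\begin{equation}\label{coulson}
|\lambda|^p=\int_0^\infty\log\Big(1+\frac{\lambda^2}{s^2}\Big)w_p(s)\,ds=\frac2p\int_0^\infty\frac{\lambda^2}{\lambda^2+s^2}\,w_p(s)\,ds.
\end{equation}
For the structure theorem we need to perturb $|\lambda|^p$. Call $f$ \emph{admissible} if
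\[
f(\lambda)=\int_0^\infty\log\Big(1+\frac{\lambda^2}{s^2}\Big)w(s)\,ds\qquad\text{with }\tfrac12w_p\le w\le2w_p.
\]
Such an $f$ is continuous, strictly increasing on $[0,\infty)$, and lies between $|\lambda|^p/2$ and $2|\lambda|^p$. For a real symmetric matrix $M$, put
\[
F(M)=\operatorname{tr}f(M),\qquad e_j(M)=(|M|^p)_{jj}.
\]

\begin{lem}\label{l2}
Let $f$ be admissible. Let $M^+=\left(\begin{smallmatrix}M&y\\y^\top&a\end{smallmatrix}\right)$ be real symmetric with last index $v$, and let $\Delta=F(M^+)-F(M)$. Then
\begin{align}
\Delta&\ge2\int_0^\infty\log\big(1+y^\top(M^2+s^2)^{-1}y\big)w(s)\,ds\ge0,\label{b1}\\
e_v(M^+)&\le4\Delta/p,\label{b2}\\
e_j(M)&\le e_j(M^+)+e_v(M^+)\qquad\text{for }j\ne v.\label{b3}
\end{align}
\end{lem}

\begin{rmk}
For $p=1$, the first identity in \eqref{coulson} is a form of Coulson's integral formula \cite{Cou}, and $e_j$ is the energy of a vertex studied in \cite{AFJ}.
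\end{rmk}

Define $\psi$ by $\psi(q(1-q))=h(q)$ on $[0,1/4]$ and $\psi=1$ on $[1/4,\infty)$. The Taylor series of $h$ at $1/2$ gives
\begin{equation}\label{psi}
\psi(u)=1-\frac1{\log2}\sum_{i\ge1}\frac{(1-4u)_+^i}{2i(2i-1)},
\end{equation}
so $\psi$ is continuous, nondecreasing and concave. Define $\Psi$ and $c_f$ by
\[
\Psi(2f(r))=\psi(r^2)\quad(r\ge0),\qquad c_f=\sup_{\delta>0}\frac{\Psi(\delta)}\delta=\max_{0<q\le1/2}\frac{h(q)}{2f(\sqrt{q(1-q)})}.
\]
Since $p<2$, we have $\Psi(\delta)/\delta\to0$ as $\delta\to0$. Finally, let $b=\min\{p/(2-p),(2-p)/p\}\in(0,1]$.

\begin{lem}\label{l3}
Let $f$ be admissible, $\sqrt nM\in\mathscr A_m$ with $m<n$, and $\sqrt n\,a\in\{0,1\}$. Let $\mathcal X(\delta)$ be the set of $x\in\{0,1\}^m$ for which $y=x/\sqrt n$ gives $\Delta\le\delta$ in Lemma \ref{l2}.
\begin{enumerate}
\item[(i)] For each $\eta>0$ there is $\tau=\tau(\eta,f)>0$ such that, if $F(M)\le\tau n$, then $\log_2|\mathcal X(\delta)|\le n(\Psi(\delta)+\eta)$ for all $\delta>0$.
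\item[(ii)] If $0<\delta\le\gamma\le1$ and $\max_je_j(M)\le\gamma$, then $\log_2|\mathcal X(\delta)|\le Cn\delta\gamma^b\log(e/\delta)$, where $C$ depends only on $p$.
\end{enumerate}
\end{lem}

Part (i) has the right constant, but its error $\eta n$ is too large to be paid at all $n$ steps. Part (ii) shows that a step of small energy carries very few bits per unit of energy, provided that no hub is present yet. Inequalities \eqref{b2} and \eqref{b3} let us order the nodes so that this proviso is met. The result is the following bound.

\begin{lem}\label{l4}
For admissible $f$ and $\eps>0$ there are $\tau,C>0$ such that, for all large $n$ and all $0<t\le\tau n$,
\[
\log_2\#\{A\in\mathscr A_n:F(A/\sqrt n)\le t\}\le(1+\eps)c_fnt+Cn.
\]
\end{lem}

We can now state the main theorems.

\begin{thm}[Enumeration]\label{t1}
Let $0<p<2$ and $n^{p/2}\ll T\ll n^{1+p/2}$. The number of graphs on $n$ nodes with $\En_p(A)\le T$ is
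\[
2^{(c_p+o(1))\,Tn^{1-p/2}}.
\]
The same formula holds for the number of such matrices in $\mathscr A_n$.
\end{thm}

\begin{rmk}
The lower bound uses hubs as above, and for $p=1$ it is essentially the example of \cite{HKS}. The new part is the upper bound. As special cases, there are $2^{(1+o(1))n^{3/2}}$ hypoenergetic graphs (energy below $n$) and $2^{(2+o(1))n^{3/2}}$ graphs that are not hyperenergetic (energy at most $2n-2$).
\end{rmk}

\begin{thm}[Typical structure]\label{t2}
Under the conditions of Theorem \ref{t1}, let $A$ be uniform among the graphs with $\En_p(A)\le T$. For each $\eps>0$, the following hold with probability tending to one.
\begin{enumerate}
\item[(a)] The eigenvalues with $\big||l_i|/\sqrt n-\sigma_p\big|\le\eps$ contribute at least $(1-\eps)T$ to $\En_p(A)$.
\item[(b)] There is a set of at most $(1+\eps)T/(2\sigma_p^pn^{p/2})$ nodes whose deletion leaves a graph of $p$-energy at most $\eps T$.
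\end{enumerate}
\end{thm}

Thus the eigenvalues that carry the energy sit at $\pm\sqrt n/2$ for all $p\le\log_2e$, and strictly closer to zero for $p>\log_2e$.

\begin{thm}[Lower bound for $\bar l$]\label{t3}
Let $A$ satisfy Assumption \ref{a1}. If $H_n\ll n^2$, then $\En_p(A)\ge(1-o_P(1))c_p^{-1}n^{p/2-1}H_n$ for each $0<p<2$. In particular,
\begin{equation}\label{lbar}
\bar l\ge(1-o_P(1))\,n^{-3/2}H_n.
\end{equation}
If $H_n\ge cn^2$, then $\PP(\bar l\ge c'\sqrt n)\to1$ for some $c'>0$ that depends only on $c$.
\end{thm}

The uniform law on the graphs of Theorem \ref{t1} shows that $c_p^{-1}$ cannot be increased, for any $p$ and any $n\ll H_n\ll n^2$.

\section{The determination of $K$}

\subsection{The limit on the threshold}

The estimator \eqref{Khat} reaches $K$ only if $C_n<|l_K|/\bar l$, so a lower bound for $\bar l$ limits the threshold.

\begin{thm}\label{t4}
Let $A$ satisfy Assumption \ref{a1} with $H_n\ll n^2$, and suppose that $|l_K|\le(1+o_P(1))L_n$ for a deterministic $L_n>0$. If $\eps>0$ and
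\[
C_n\ge(1+\eps)\,L_nn^{3/2}/H_n,
\]
then $\PP(\hat K<K)\to1$. One may always take $L_n=n$, and under Assumption \ref{a2} one may take $L_n=|\lambda_K|$.
\end{thm}

\subsection{A DCBM that attains the limit}

Theorem \ref{t4} allows arbitrary dependence, yet it is already sharp within the model of \cite{Liu}.

\begin{thm}\label{t5}
Fix $K\ge1$ and let $n^{3/2}\ll H_n\ll n^2$. There is a DCBM that satisfies Assumptions \ref{a1}--\ref{a3}, has entropy $(1+o(1))H_n$, and has $\bar l=(1+o_P(1))n^{-3/2}H_n$. In this model $\PP(\hat K=K)\to1$ whenever, for some $\eps>0$,
\[
\sqrt n\le C_n\le(1-\eps)\,|\lambda_K|n^{3/2}/H_n.
\]
\end{thm}

The two theorems also count the networks on which the estimator finds any community at all.

\begin{cor}\label{c1}
Let $\sqrt n\ll C_n\ll n$. The number of matrices in $\mathscr A_n$ with unit diagonal and $\hat K\ge1$ is $2^{(1+o(1))n^{5/2}/C_n}$.
\end{cor}

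In the usual dense models a positive fraction of the edge probabilities stay away from $0$ and $1$, so the entropy has order $n^2$. There the range of $C_n$ in \cite[Section 4.1]{Liu} has to be replaced.

\begin{cor}\label{c2}
Let $A$ satisfy Assumption \ref{a2} and have entropy at least $cn^2$. If $C_n\gg\sqrt n$, then $\PP(\hat K=0)\to1$. If $1\ll C_n\ll\sqrt n$, then $\PP(\hat K=K)\to1$.
\end{cor}

\section{Discussion}

Corollary \ref{c2} does not conflict with the successful Experiment 1 of \cite{Liu}. That experiment uses $C_n=0.03n^{3/4}$ with $400\le n\le2000$. This threshold stays below $9$ and below $0.21\sqrt n$, and it passes $\sqrt n$ only when $n$ exceeds $10^6$. Our results concern the estimator of $K$ and have no bearing on the eigenvector bounds of \cite{Liu}.

We do not determine the exponent in Theorem \ref{t1} when $T$ has order $n^{1+p/2}$, and formula \eqref{intro} does not extend to that range. Indeed, almost all of the $2^{\binom n2}$ graphs have energy $(4/(3\pi)+o(1))n^{3/2}$ \cite{Nik}, and $4/(3\pi)<1/2$.

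\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{l1}]
Put $z=1-2q\in[0,1)$ and $G(z)=h(q)\log2$. We must maximize $G(z)(1-z^2)^{-p/2}$. By \eqref{psi},
\[
-\frac{G'(z)}z=\sum_{j\ge0}\frac{z^{2j}}{2j+1},\qquad \frac{G(z)}{1-z^2}=\sum_{j\ge0}g_jz^{2j},
\]
where $g_j=\log2-\sum_{i=1}^j\frac1{2i(2i-1)}=\int_0^1\frac{u^{2j}}{1+u}\,du$. Let $\chi(z)$ be the first series divided by the second. Then
\[
\frac d{dz}\log\frac{G(z)}{(1-z^2)^{p/2}}=\frac z{1-z^2}\,(p-\chi(z)).
\]
The numbers $(2j+1)g_j=\int_0^1(1+u^{1/(2j+1)})^{-1}du$ decrease strictly from $\log2$ to $1/2$. So the ratios of corresponding coefficients of the two series increase strictly from $\log_2e$ to $2$. Now $\chi(z)$ is the mean of these ratios with weights proportional to $g_jz^{2j}$. The weights have a strictly increasing likelihood ratio in $z$, and they escape to infinity as $z\to1$ because $\sum g_j=\infty$. Hence $\chi$ increases strictly from $\log_2e$ to $2$. The unique maximizer is therefore $z=0$ if $p\le\log_2e$, and the positive root of $\chi(z)=p$ otherwise.
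\end{proof}

\begin{proof}[Proof of Lemma \ref{l2}]
We have $F(M)=\int_0^\infty\log|\det(I+\ii M/s)|^2w(s)\,ds$. By the Schur complement formula, $\Delta=\int_0^\infty\log|z(s)|^2w(s)\,ds$, where
\[
z(s)=\frac{\det(I+\ii M^+/s)}{\det(I+\ii M/s)}=1+\frac{\ii a}s+\frac1{s^2}\,y^\top(I+\ii M/s)^{-1}y.
\]
The real part of $(I+\ii M/s)^{-1}$ is $s^2(M^2+s^2)^{-1}$. Thus $\operatorname{Re}z(s)=1+y^\top(M^2+s^2)^{-1}y\ge1$, which gives \eqref{b1}.

Let $R=s^2((M^+)^2+s^2)^{-1}$. By \eqref{coulson}, $e_j(M^+)=\frac2p\int_0^\infty(1-R_{jj})w_p(s)\,ds$. Cramer's rule gives $R_{vv}=\operatorname{Re}(1/z)\ge|z|^{-2}$, so $1-R_{vv}\le\log|z|^2$. Since $w_p\le2w$, we get \eqref{b2}.

The upper left block of $R^{-1}$ is $I+(M^2+yy^\top)/s^2\succeq I+M^2/s^2$. The inverse of this block is the Schur complement of $R_{vv}$ in $R$. Therefore
\[
\big(s^2(M^2+s^2)^{-1}\big)_{jj}\ge R_{jj}-R_{jv}^2/R_{vv}.
\]
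From $R^2\preceq R$ we have $R_{jv}^2+R_{vv}^2\le R_{vv}$, that is, $R_{jv}^2/R_{vv}\le1-R_{vv}$. Hence
\[
1-\big(s^2(M^2+s^2)^{-1}\big)_{jj}\le(1-R_{jj})+(1-R_{vv}).
\]
Integrating against $\frac2pw_p$ gives \eqref{b3}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l3}]
(i) Write $\delta=2f(r)$. If $r\ge1/2$, then $\Psi(\delta)=1$ and the bound is trivial, so let $r<1/2$. Fix $\rho\in(0,1)$. Let $V$ be the span of the eigenvectors of $M$ whose eigenvalues exceed $\rho$ in absolute value. Then $\dim V\le2\tau n\rho^{-p}$.

Let $x\in\mathcal X(\delta)$, and let $r_y$ be the distance from $y=x/\sqrt n$ to $V$. We have
\[
1+y^\top(M^2+s^2)^{-1}y\ge1+\frac{r_y^2}{\rho^2+s^2}\ge\frac{1+r_y^2/s^2}{1+\rho^2/s^2}.
\]
So \eqref{b1} gives $f(r_y)\le f(r)+f(\rho)$. The unit ball of $V$ has a $\rho$-net of at most $(3/\rho)^{\dim V}$ points. Since $\|y\|\le1$, the vector $y$ lies within distance
\[
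r'=\rho+f^{-1}(f(r)+f(\rho))
\]
of a point $u$ of the net.

Fix such a point $u$, and let $X$ be uniform on $\{x\in\{0,1\}^m:\|x/\sqrt n-u\|\le r'\}$. Then $\sum_j\operatorname{Var}X_j\le\EE\|X-\sqrt n\,u\|^2\le nr'^2$. We use subadditivity of entropy, and then Jensen's inequality after padding with $n-m$ zeros. The entropy of $X$ is at most
\[
\sum_{j=1}^m\psi(\operatorname{Var}X_j)\le n\,\psi\Big(\frac1n\sum_{j=1}^m\operatorname{Var}X_j\Big)\le n\psi(r'^2).
\]
Hence $\log_2|\mathcal X(\delta)|\le n\psi(r'^2)+2\tau n\rho^{-p}\log_2(3/\rho)$. As $\rho\to0$, $\psi(r'^2)$ tends to $\psi(r^2)=\Psi(\delta)$ uniformly in $r\in[0,1/2]$. It remains to choose first $\rho$ and then $\tau$ small enough.

(ii) Let $x\in\mathcal X(\delta)$ and $\varphi(s)=y^\top(M^2+s^2)^{-1}y$. By \eqref{b1}, $\int_0^\infty\log(1+\varphi)w_p\le\delta$. Define $s_0$ by $\int_0^{s_0}w_p=\delta/\log2$, so that $s_0=C\delta^{1/p}$. Since $\varphi$ is nonincreasing, $\varphi(s_0)\le1$. Thus $\log(1+\varphi)\ge\varphi\log2$ on $[s_0,\infty)$, and $\int_{s_0}^\infty\varphi w_p\le\delta/\log2$. For real $\lambda$,
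\[
\int_{s_0}^\infty\frac{s^{p-1}\,ds}{\lambda^2+s^2}\ge\frac12\int_{\max(|\lambda|,s_0)}^\infty s^{p-3}\,ds\ge\frac c{|\lambda|^{2-p}+s_0^{2-p}}.
\]
With $W=|M|^{2-p}+s_0^{2-p}I$, it follows that
\begin{equation}\label{ell}
x^\top W^{-1}x\le Cn\delta\qquad\text{for all }x\in\mathcal X(\delta).
\end{equation}

The spectral measure of $M$ at the $j$th coordinate vector has $p$th absolute moment $e_j(M)\le\gamma$ and second moment $(M^2)_{jj}\le1$. Its absolute moment of order $2-p$ is at most $\gamma^b$. For $p\ge1$ this is Jensen's inequality. For $p<1$ it is H\"older's inequality, since then $2-p=bp+2(1-b)$. Also $s_0^{2-p}\le C\delta^b$. Hence $W_{jj}\le C\gamma^b$ for all $j$.

We now use the usual margin argument for the Vapnik--Chervonenkis dimension. Suppose that $\mathcal X(\delta)$ shatters a set $J$ of coordinates. For each sign vector $\xi$ on $J$, extended by zeros, there are $x,x'\in\mathcal X(\delta)$ with $\xi^\top(x-x')=|J|$. By \eqref{ell} and the Cauchy--Schwarz inequality, $|J|^2\le Cn\delta\,\xi^\top W\xi$. Averaging over $\xi$ gives $|J|^2\le Cn\delta\sum_{j\in J}W_{jj}$. So $|J|\le d:=Cn\delta\gamma^b$, where we may take $C\ge1$.

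If $d>n$, the claim is trivial. Otherwise the Sauer--Shelah lemma \cite{Sau} gives $|\mathcal X(\delta)|\le\sum_{i\le d}\binom ni\le(en/d)^d$. Since $\gamma^b\ge\delta$, we have $en/d\le e/\delta^2$, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l4}]
All matrices in this proof are symmetric with entries in $\{0,n^{-1/2}\}$. Put $\gamma_n=(\log n)^{-2/b}$. In the notation of Lemma \ref{l2}, call $M^+$ a \emph{regular extension} of $M$ if
\[
\max_je_j(M)\le\max\{2\gamma_n,\ 8\Delta/p\}.
\]
For an $n\times n$ matrix, let $M_m$ be its leading $m\times m$ block and $\Delta_m=F(M_m)-F(M_{m-1})\ge0$, with $F(M_0)=0$. Call the matrix \emph{well ordered} if $M_m$ is a regular extension of $M_{m-1}$ for $2\le m\le n$.

\emph{Step 1: ordering the nodes.} Let $F(A/\sqrt n)\le t$, and delete the nodes one at a time by the following rule. If all $e_j$ of the current matrix are at most $\gamma_n$, delete the node with the largest label. Otherwise delete the node with the largest $e_j$, breaking ties by label.

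By \eqref{b3}, in the first case the remaining matrix has all $e_j\le2\gamma_n$. By \eqref{b2} and \eqref{b3}, in the second case it has all $e_j\le8\Delta/p$. So listing the nodes in the reverse order of deletion makes the matrix well ordered.

In the second case \eqref{b2} also gives $\Delta\ge p\gamma_n/4$, so this case occurs at most $4t/(p\gamma_n)$ times. The order is determined by the times and the nodes of these deletions. The number of orders that can arise is therefore at most
\begin{equation}\label{orders}
(n^2+1)^{4t/(p\gamma_n)}=2^{o(nt)},
\end{equation}
uniformly in $t$.

\emph{Step 2: one extension.} Let $N_M(\delta)$ be the number of regular extensions of $M$ with $\Delta\le\delta$. We claim that for each $\eta>0$ there is $\tau>0$ such that, for large $n$,
\begin{equation}\label{one}
N_M(\delta)\le2^{1+n\Psi(\delta)+\eta n\delta}\qquad\text{if }F(M)\le\tau n\text{ and }\delta\ge1/n.
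\end{equation}
The factor $2$ accounts for the diagonal entry. With $C$ as in Lemma \ref{l3}(ii), choose $\delta_0\in(0,p/8]$ such that $C(8\delta/p)^b\log(e/\delta)\le\eta$ for all $\delta\le\delta_0$. For large $n$ we also have $2\gamma_n\le1$ and $C(2\gamma_n)^b\log(en)\le\eta$.

If $1/n\le\delta\le\delta_0$ and $N_M(\delta)>0$, then Lemma \ref{l3}(ii) applies with $\gamma=\max\{2\gamma_n,8\delta/p\}$ and gives $N_M(\delta)\le2^{1+\eta n\delta}$. If $\delta>\delta_0$, we apply Lemma \ref{l3}(i) with $\eta\delta_0$ in place of $\eta$. This proves \eqref{one}.

\emph{Step 3: iteration.} Let $\beta>c_f$ and take $\eta<\beta-c_f$. Group the regular extensions according to $(j-1)/n\le\Delta<j/n$. By \eqref{one},
\begin{equation}\label{sum}
\sum_{M^+\text{ regular}}2^{-\beta n\Delta}\le\sum_{j\ge1}2^{1+(c_f+\eta)j-\beta(j-1)}\le C.
\end{equation}
Since $F(M_m)$ is nondecreasing in $m$, we can apply \eqref{sum} at every step. The sum of $2^{-\beta nF(M)}$ over the well ordered $M$ with $F(M)\le\tau n$ is thus at most $C^n$. So at most $C^n2^{\beta nt}$ of them have $F(M)\le t$. Taking $\beta=(1+\eps/2)c_f$ and multiplying by \eqref{orders} proves the lemma.
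\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Put $t=Tn^{-p/2}$, so that $1\ll t\ll n$. Lemma \ref{l4} with $f(\lambda)=|\lambda|^p$ gives the upper bound for $\mathscr A_n$.

For the lower bound, fix $\eps\in(0,1)$ and let $q=q_p$ and $k=\lfloor(1-\eps)t/(2\sigma_p^p)\rfloor$. Consider the $k\times(n-k)$ matrices $Y$ with exactly $\lfloor qk(n-k)\rfloor$ ones and all other entries zero. There are $2^{(1+o(1))h(q)kn}=2^{(1-\eps+o(1))c_pnt}$ of them. Let $Y_0$ be $Y$ with $q$ subtracted from each entry. Since $q\le1/2$, we have $\|Y_0\|_F^2\le\sigma_p^2kn$. Moreover, $\alpha_1(Y)\le\sqrt{kn}$ and $\alpha_{i+1}(Y)\le\alpha_i(Y_0)$. By concavity of $u^{p/2}$, the bipartite graph defined by $Y$ has $p$-energy
\[
2\sum_{i\le k}\alpha_i(Y)^p\le2(kn)^{p/2}+2k(\sigma_p^2n)^{p/2}\le(1-\eps+o(1))T.
\]
Letting $\eps\to0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
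Again $t=Tn^{-p/2}$. By Theorem \ref{t1}, a set of at most $2^{(c+o(1))nt}$ graphs with $c<c_p$ has probability tending to zero. We call such a set negligible.

(a) By Lemma \ref{l4}, for each admissible $f$ and $\zeta\in(0,1)$, the graphs with $F(A/\sqrt n)\le(1-\zeta)c_pt/c_f$ form a negligible set. Hence
\begin{equation}\label{Flow}
F(A/\sqrt n)/t\ge c_p/c_f-o_P(1).
\end{equation}
In particular, $\En_p(A)/T\to1$ in probability. Let $\nu_A$ be the probability measure that puts mass $|l_i|^p/\En_p(A)$ at $|l_i|/\sqrt n$ for each $i$. For the empty graph, let it be the point mass at $1$.

The function $\Phi(u)=\int_0^u\log(1+s^{-2})w_p(s)\,ds$ is a continuous distribution function on $(0,\infty)$. Fix $u>0$ and $|\eta|\le1/2$, and take $w=(1+\eta1_{(0,u]})w_p$. Then $f(\lambda)=|\lambda|^p(1+\eta\Phi(u/|\lambda|))$. Writing $\sigma=\sqrt{q(1-q)}$, we have
\[
\frac{c_p}{c_f}=\min_{0<q\le1/2}\frac{2c_p\sigma^p}{h(q)}\,\big(1+\eta\Phi(u/\sigma)\big).
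\]
The first factor is at least $1$, equals $1$ only at $q_p$, and tends to infinity as $q\to0$. So the minimizers tend to $q_p$ as $\eta\to0$, and $c_p/c_f\ge1+\eta\Phi(u/\sigma_p)-o(|\eta|)$. On the other hand, $\En_p(A)\le T$ gives
\[
F(A/\sqrt n)/t\le1+\eta\int\Phi(u/\lambda)\,d\nu_A(\lambda).
\]
Using \eqref{Flow} with small $\eta$ of both signs, we find that $\int\Phi(u/\lambda)\,d\nu_A(\lambda)\to\Phi(u/\sigma_p)$ in probability, for every $u>0$.

Let $\Lambda_n$ have law $\EE\nu_A$, and let $Z$ be independent of it with distribution function $\Phi$. Taking expectations shows that $\Lambda_nZ\to\sigma_pZ$ in law. The characteristic function of $\log Z$ is nonzero near the origin, so that of $\log(\Lambda_n/\sigma_p)$ tends to $1$ near the origin. This implies $\Lambda_n\to\sigma_p$ in probability. Hence $\nu_A([\sigma_p-\eps,\sigma_p+\eps])\to1$ in probability, which proves (a).

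(b) Now take $f(\lambda)=|\lambda|^p$ and $M=A/\sqrt n$, and order the nodes as in the proof of Lemma \ref{l4}. Call a step \emph{light} if $\Delta\le\delta_1:=2\sigma_p^p/(1+\eps)$, and \emph{heavy} otherwise. Let $S$ be the set of nodes added in heavy steps, and let $L$ be the sum of the increments of the light steps. Then $|S|\le t/\delta_1$, which is the required bound on the size. In blocks indexed by $S$ and its complement, write
\[
M=\begin{pmatrix}E&Y\\Y^\top&D\end{pmatrix},\qquad M^\circ=\begin{pmatrix}0&Y\\Y^\top&D\end{pmatrix},\qquad \widetilde Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.
\]
We must show that $F(D)=o_P(t)$. Below, $\zeta\in(0,1/2)$ is arbitrary and fixed.

\emph{Step 1: $L=o_P(t)$.} Fix $\delta_2\in(\delta_1,2\sigma_p^p)$. By Lemma \ref{l1} we can choose $\beta'$ with $\sup_{\delta\le\delta_2}\Psi(\delta)/\delta<\beta'<c_p$. The argument for \eqref{sum}, restricted to $j/n\le\delta_2$, gives
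\begin{equation}\label{light}
\sum_{M^+\text{ regular and light}}2^{-\beta'n\Delta}\le C.
\end{equation}
Let $\beta>c_p$. By \eqref{sum} and \eqref{light}, the sum of $2^{-\beta n(F-L)-\beta'nL}$ over well ordered matrices with $F\le t$ is at most $C^n$. With \eqref{orders}, the number of graphs with $F\le t$ and $L\ge\zeta t$ is therefore at most $2^{(\beta-(\beta-\beta')\zeta+o(1))nt}$. This is negligible when $\beta$ is close enough to $c_p$.

\emph{Step 2: $F(\widetilde Y)\ge t-o_P(t)$.} We count the graphs with $F(M)\le t$, $L\le\zeta t$ and $F(\widetilde Y)\le(1-2\zeta)t$. Since $|S|=O(t)$ and $t\ll n$, there are $2^{o(nt)}$ choices for the order, the set $S$ and the block $E$. By Theorem \ref{t1}, there are at most $2^{(1-2\zeta+o(1))c_pnt}$ choices for $\widetilde Y$. Given these, each heavy step is determined. Applying \eqref{light} at the light steps leaves at most $C^n2^{\beta'\zeta nt}$ matrices. The total is at most $2^{(1-\zeta+o(1))c_pnt}$, which is negligible.

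\emph{Step 3: $F(D)=o_P(t)$.} Since $\|E\|_F^2\le|S|^2/n$, concavity gives $F(E)\le|S|(|S|/n)^{p/2}=o(t)$. The function $F^{1/\max(1,p)}$ is subadditive \cite{McC}, so $F(M^\circ)\le(1+o(1))t$. Put $Q_s=I+Y^\top Y/s^2$ and $D_s=Q_s^{-1/2}DQ_s^{-1/2}$. Schur complements give $\det(I+\ii\widetilde Y/s)=\det Q_s$ and $\det(I+\ii M^\circ/s)=\det Q_s\det(I+\ii D_s/s)$. With Step 2 we obtain
\begin{equation}\label{stab}
0\le\int_0^\infty\log\det(I+D_s^2/s^2)\,w_p(s)\,ds=F(M^\circ)-F(\widetilde Y)=o_P(t).
\end{equation}
In particular $F(\widetilde Y)\le2t$ for large $n$. With $j=\lceil\zeta t\rceil$, this gives $\alpha_{j+1}(Y)^p\le1/\zeta$. We apply $\alpha_{i+i'-1}(XX')\le\alpha_i(X)\alpha_{i'}(X')$ twice to $D=Q_s^{1/2}D_sQ_s^{1/2}$. For $s\ge1$ this yields
\[
\alpha_{3j}(D)\le\alpha_{j+1}(Q_s)\,\alpha_j(D_s)\le(1+\zeta^{-2/p})\,\alpha_j(D_s).
\]
The part of the integral in \eqref{stab} over $[1,2]$ is thus at least $cj\log(1+c\,\alpha_{3j}(D)^2)$, with $c$ depending on $\zeta$ and $p$. Hence $\alpha_{3j}(D)=o_P(1)$.

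Finally, $\alpha_i(D)\le\alpha_i(M)$ for every $i$. By (a), the indices with $\alpha_i(M)\notin[\sigma_p/2,1]$ contribute $o_P(t)$ to $F(D)=\sum_i\alpha_i(D)^p$. There are $O(t)$ other indices. Among them, those with $i\le3j$ contribute at most $1$ each, and the rest contribute at most $\alpha_{3j}(D)^p$ each. So $F(D)\le3\zeta t+o_P(t)$, and (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
For every $\mathcal B\subset\mathscr A_n$ and $\eps\in(0,1)$, Assumption \ref{a1} gives
\begin{equation}\label{aep}
\PP(A\in\mathcal B)\le|\mathcal B|\,2^{-(1-\eps)H_n}+o(1).
\end{equation}
If $H_n\ll n^2$, take $\eps<1/2$ and $\mathcal B=\{\En_p\le(1-2\eps)c_p^{-1}n^{p/2-1}H_n\}$. Theorem \ref{t1} gives $|\mathcal B|=2^{(1-2\eps+o(1))H_n}$, so $\PP(A\in\mathcal B)\to0$. Since $c_1=1$ and $\bar l=\En_1(A)/n$, we get \eqref{lbar}.

If $H_n\ge cn^2$, apply Lemma \ref{l4} with $f(\lambda)=|\lambda|$, $\eps=1$ and $t=c'n$, where $c'=\min\{\tau,c/8\}$. The set $\{\bar l\le c'\sqrt n\}$ then has at most $2^{cn^2/4+Cn}$ elements. Now use \eqref{aep} with $\eps=1/2$.
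\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
By \eqref{lbar}, $C_n\bar l\ge(1+\eps-o_P(1))L_n$, which exceeds $|l_K|$ with probability tending to one. The two choices of $L_n$ come from $\|A\|\le n$ and from \eqref{weyl}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
Take communities of sizes $n/K+O(1)$. Let $P(k_1,k_2)=1$ if $k_1+k_2\le K+1$, and $P(k_1,k_2)=0$ otherwise. Let $S$ consist of $k=\lfloor H_n/n\rfloor$ nodes of the first community, so that $\sqrt n\ll k\ll n$. Put
\[
\theta(i)=\tfrac12\quad(i\in S),\qquad\theta(i)=1-n^{-3}\quad(i\notin S).
\]
The sum of $\theta(i)^2/n$ over each community tends to $1/K$. So $\lambda_1/n,\dots,\lambda_K/n$ tend to the eigenvalues of $P/K$. The matrix $P^2$ has entries $K+1-\max(k_1,k_2)$. It is invertible, and its inverse is tridiagonal with off-diagonal entries $-1$, hence has simple spectrum. The eigenvalues of $P$ are therefore nonzero and distinct, and Assumptions \ref{a2} and \ref{a3} hold.

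The first row of $P$ consists of ones. So each of the $k(n-k)$ pairs with exactly one end in $S$ is an edge with probability $(1-n^{-3})/2$. The pairs inside $S$ carry at most $k^2$ bits, and the pairs outside $S$ carry at most $n^2h(2n^{-3})=o(1)$ bits. The entropy is thus $(1+o(1))kn=(1+o(1))H_n$, and Assumption \ref{a1} holds.

To bound the energy we use the triangle inequality for the trace norm. Recall that the trace norm of a matrix of rank $r$ is at most $\sqrt r$ times its Frobenius norm. The matrix $\Omega$ and the diagonal of $A-\Omega$ contribute $O(n)$. The off-diagonal part of $A-\Omega$ splits into three pieces.
\begin{itemize}
\item The block $S\times S$ contributes at most $k^{3/2}$.
\item The block $S^c\times S^c$ has expected squared Frobenius norm at most $2/n$, so it contributes $O_P(1)$.
\item The block $S\times S^c$ has rank at most $k$ and entries bounded by $1/2+n^{-3}$. Together with its transpose it contributes at most $(1+2n^{-3})k\sqrt n$.
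\end{itemize}
Hence $n\bar l\le(1+o_P(1))k\sqrt n$. With \eqref{lbar}, this gives $\bar l=(1+o_P(1))n^{-3/2}H_n$, which tends to infinity. By \eqref{weyl},
\[
|l_K|/\bar l=(1+o_P(1))|\lambda_K|n^{3/2}/H_n,\qquad|l_{K+1}|/\bar l=o_P(\sqrt n),
\]
and the consistency follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
If $\hat K\ge1$, then $\En_1(A)<n^2/C_n$, so Theorem \ref{t1} gives the upper bound. For the lower bound, fix $\eps\in(0,1/2)$ and take the model of Theorem \ref{t5} with $K=1$ and $H_n=(1-2\eps)n^{5/2}/C_n$. There $\lambda_1=(1+o(1))n$, so $\PP(\hat K=1)\to1$. By \eqref{aep}, at least $(1-o(1))2^{(1-\eps)H_n}$ matrices with unit diagonal have $\hat K=1$. Let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
The Cauchy--Schwarz inequality gives $\bar l\le\|A\|_F/\sqrt n\le\sqrt n$. Theorem \ref{t3} gives $\bar l\ge c'\sqrt n$ with probability tending to one. The first claim follows from $|l_1|\le n$, and the second from \eqref{weyl}.
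\end{proof}

\end{document}
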